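# Newsboy Oligopoly with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Körpeoğlu, Şen and Güler proved that a newsboy duopoly with perfect substitutes and independent two-valued costs has a unique equilibrium, which can be computed recursively. We extend this result to any number of firms, privately informed about both costs and demand. Suppose that market demand has a continuous, strictly increasing distribution and is split by increasing share functions. If unserved customers try one other firm and the substitution matrix has spectral radius at most one, then the game is dominance solvable on every type space, with or without a common prior. For linear shares and substitution, this spectral condition is also necessary. If customers search until they find stock, the equilibrium is unique for finite type sets and, under smoothness conditions, for every common prior. Without smoothness, three identical firms with independent costs can have two symmetric equilibria. In each of these cases of uniqueness, a one-pass ascending procedure converges to the equilibrium as its step size shrinks. For one round of substitution, we also prove dominance solvability for dependent firm demands under support, continuity and compactness conditions.

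**Keywords:** Competitive newsboy problem, oligopoly, asymmetric information, dominance solvability

## 1. Introduction

A newsboy orders up to the point where the probability of selling the last unit equals the ratio of cost to price. When disappointed customers can turn to another seller, this probability depends on what the rivals have ordered. Their orders depend in turn on costs and forecasts that the newsboy does not observe.

Körpeoğlu, Şen and Güler (2008), hereafter KŞG, solve a version of this problem. Two firms sell perfect substitutes and share a random market demand according to a deterministic rule. Each firm privately observes a unit cost that is either high or low, and the two costs are independent. Theorems 2 and 3 of KŞG show that the equilibrium is unique and solves one of three triangular systems of equations. KŞG expect a similar structure with more cost levels, and they leave oligopoly, dependent costs, dependent demands and other kinds of private information for future work.

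This paper addresses all of these extensions. Measure each order by the market demand at which the firm's own customers would exhaust it, and call this its *level*. A firm's marginal revenue then depends only on rivals with lower levels. With finitely many types, the game can therefore be solved from the bottom up. With infinitely many types there need not be a "next" type, and the equilibrium need not be unique.

Our main theorem concerns increasing deterministic splits of a continuous demand with full support. It gives existence, uniqueness and a recursive construction of equilibrium, for any number of firms, in four settings.

| Substitution | Information | Further conditions |
|---|---|---|
| One round, spectral radius at most one | Arbitrary | None |
| Any serial rule (Section 3.1) | Finitely many types | None |
| Any serial rule | Diffuse beliefs, such as independent types | Lipschitz regularity |
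| Search until stock is found | Any common prior | Smoothness |

The spectral condition holds whenever substitution rates are fractions that sum to at most one for each stocked-out firm. The first row therefore contains the KŞG duopoly with every restriction on information removed. Counterexamples show that the spectral condition is sharp, and that neither the conditions on beliefs nor those on demand can be dropped from the last two rows. A separate theorem proves uniqueness for one-round substitution with random splits, under conditions on the joint law of the demands.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results. Section 5 gives explicit order quantities for uniform demand, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Parlar (1988) proves uniqueness of equilibrium for two newsboys with independent demands. Lippman and McCardle (1997) introduce the splitting and reallocation framework that we use. Netessine and Rudi (2003) prove uniqueness for $n$ firms with a continuous joint demand distribution when all row sums, or all column sums, of the substitution matrix are below one. Mahajan and van Ryzin (2001) model sequential customer choice and obtain uniqueness for symmetric firms. Bansal and Nagarajan (2022) derive equilibrium conditions for several rounds of spillover. These papers assume complete information.

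The closest work is KŞG, published in revised form as Güler et al. (2018). Our theorem numbers refer to the 2008 report. Its existence proof makes the game supermodular by reversing the order of one firm's actions, a device that is unavailable for three mutual rivals. Jiang et al. (2011) study asymmetric demand information under a regret criterion. Köck et al. (2026) prove strict monotonicity, and hence uniqueness, for a Bayesian newsvendor game with private costs. The model they present has two retailers and independent uniform demands. Theorem 4 below covers those demands and allows any number of firms, dependent demands and arbitrary beliefs about costs.

For general Bayesian games, Ui (2016) derives uniqueness from strict monotonicity of the payoff gradient, and Su and Xu (2025) derive it from a contraction condition. A routine contraction argument also handles our one-round model when orders are bounded and the spectral radius is strictly below one. Perfect substitutes have spectral radius exactly one and require a different argument. For common priors we use Ui's variational inequality formulation, but we need monotonicity only on short intervals of levels.

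Several other ideas are borrowed. Independence from larger actions is the key property of the serial cost sharing rule of Moulin and Shenker (1992), who prove dominance solvability under complete information. Our full search rule is a fixed-path rationing method in the sense of Moulin (1999). The use of extremal best response iterates follows Milgrom and Roberts (1990). The finite recursion resembles the label-setting method of Dijkstra (1959), and the chains of types in our counterexamples are in the spirit of Rubinstein (1989).

## 3. A Model of Newsboy Oligopoly

There are $n\ge2$ risk-neutral firms, and each earns one per unit sold. We write $x\wedge y$ for the minimum, taken coordinatewise and pointwise for vectors and functions.

### 3.1. Industry and Firm Demands

Given market demand $D$, firm $i$ initially receives $D_i=s_i(D)$. Each $s_i$ is an increasing bijection of $\mathbb R_+$, and $\sum_i s_i(d)=d$. The *level* of an order $Q_i$ is $x_i=s_i^{-1}(Q_i)$.

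We describe substitution by the market demand $\tau_i(x)$ at which firm $i$ sells out when the levels are $x$. A *serial rule* is a family of continuous functions $\tau_i:\mathbb R_+^n\to\mathbb R_+$ with two properties.

* **(S1)** $\tau_i$ is nondecreasing in every coordinate, $y\mapsto\tau_i(y,x_{-i})$ is an increasing bijection of $\mathbb R_+$, and $\tau_i(y,\dots,y)=y$.
* **(S2)** $\tau_i(y,x_{-i})=\tau_i(y,x_{-i}\wedge y)$.

These imply $\min_jx_j\le\tau_i(x)\le x_i$. The effective demand of firm $i$ is $R_i=s_i(y)$, where $\tau_i(y,x_{-i})=D$. The firm sells $R_i\wedge Q_i$, and $R_i>Q_i$ exactly when $D>\tau_i(x)$. Two rules are of particular interest.

**One-round substitution.** Here

$$R_i=D_i+\sum_{j\ne i}r_{ij}\big((D_j-Q_j)^+\big),\tag{1}$$

where $r_{ij}$ is nondecreasing, vanishes at zero and is Lipschitz with constant $a_{ij}$. The linear case is $r_{ij}(e)=a_{ij}e$. We set $a_{ii}=0$ and write $\rho(A)$ for the spectral radius of $A=(a_{ij})$. If $\sum_i a_{ij}\le1$ for every $j$, then $\rho(A)\le1$.

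The threshold $\tau_i(x)$ is the value of $D$ at which (1) equals $Q_i$. It is at most $x_i$, so rivals with $x_j\ge x_i$ contribute nothing to (1) at that point. This gives (S2), and (S1) is immediate.

**Full search.** Here

$$\tau_i(x)=\sum_{j=1}^n s_j(x_i\wedge x_j).\tag{2}$$

With linear shares, arriving customers are divided among the firms still in stock in proportion to their shares. No sale is lost while any stock remains.

For $n=2$, rule (2) coincides with rule (1) for $r_{12}(e)=r_{21}(e)=e$. This is the rule studied by KŞG.

### 3.2. Cost and Information Structures

Firm $i$ has a type $t_i$ in an arbitrary measurable space $T_i$. The type determines:

* a unit cost $c_i(t_i)\in(0,1]$;
* a belief $\beta_i(\cdot\mid t_i)$ about the rivals' types $t_{-i}$;
* a distribution function $G_i(\cdot\mid t)$ for $D$, conditional on the whole type profile $t$.

These objects are measurable in the types. Each $G_i(\cdot\mid t)$ is continuous and strictly increasing on $\mathbb R_+$ and vanishes at zero. We write $\overline G_i=1-G_i$.

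There is a *common prior* if all the $G_i$ equal one function $G$ and the $\beta_i$ are conditional distributions of one probability measure on type profiles. We assume this only where stated.

### 3.3. Actions, Strategies and Payoffs

A strategy is a measurable map $x_i:T_i\to\mathbb R_+$ from types to levels. A type that orders $Q$ has expected profit

$$E[R_i\wedge Q]-c_iQ=\int_0^Q\big(\Pr(R_i>q)-c_i\big)\,dq.$$

Its marginal revenue at level $y$ against a profile $x$ is thus

$$m_i(y\mid t_i,x)=\int\overline G_i\big(\tau_i(y,x_{-i}(t_{-i})\wedge y)\mid t\big)\,\beta_i(dt_{-i}\mid t_i).\tag{3}$$

This formula also makes sense when some rival levels are infinite. A Bayesian–Nash equilibrium is a profile in which every type maximizes expected profit.

## 4. Equilibrium Order Quantities

### 4.1. Preliminary Observations

**Lemma 1.** *(i) Each type has a unique best response $B_i(x)(t_i)$, the root of $m_i(y\mid t_i,x)=c_i(t_i)$. It is measurable in $t_i$.*

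*(ii) The map $B$ reverses order and preserves pointwise convergence of sequences.*

*(iii) Whether $B_i(x)(t_i)\le y$ depends on $x$ only through $x\wedge y$. Moreover, $B(x)\wedge y=B(x\wedge y)\wedge y$.*

The stand-alone levels are $x^o=B(\infty)$, and $x^o\le B(x)\le B(0)$ for all $x$. Let $\underline y\ge0$ be the infimum of $x^o$ over all firms and types.

Part (iii) suggests an *ascending clock*. Fix a step $h>0$ and let the clock read $y=0,h,2h,\dots$ At reading $y$, let $z$ be the profile that gives each stopped type its stopping level and every other type the level $y$. Each running type with $m_i(y\mid t_i,z)\le c_i(t_i)$ now stops, and this decision is never revised.

Every type eventually stops, because $m_i(y\mid t_i,z)\le m_i(y\mid t_i,0)\to0$. Call the resulting profile $x^h$. At reading $y$ we have $z=x^h\wedge y$, so Lemma 1(iii) gives

$$B(x^h)\le x^h\le B(x^h)+h.\tag{4}$$

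We call the game *dominance solvable* if iterated deletion of strictly dominated orders leaves one order for each type. Define $L^0=0$, $U^k=B(L^k)$ and $L^{k+1}=B(U^k)$.

**Lemma 2.** *There are profiles $L\le U$ with $L^k\uparrow L$, $U^k\downarrow U$, $U=B(L)$ and $L=B(U)$. If $L=U$, then this profile is the unique equilibrium, the game is dominance solvable, and $x^h\to L$ pointwise as $h\to0$.*

### 4.2. Structure of the Equilibrium

We use three conditions.

The game is **regular** if for each $Y>\underline y$ there are $K,\kappa>0$ such that every function $x\mapsto G_i(\tau_i(x)\mid t)$ on $[\underline y,Y]^n$ is $K$-Lipschitz in each coordinate and has difference quotients at least $\kappa$ in $x_i$. For rules (1) and (2), it suffices that on each $[\underline y,Y]$ the difference quotients of all the $s_j$ and $G_i(\cdot\mid t)$ lie between two positive constants.

The game is **smooth** if on each $[\underline y,Y]$ the $s_j$ have continuous positive derivatives, and the $G_i(\cdot\mid t)$ have densities that are equicontinuous and lie between two positive constants. A smooth full search game is regular. If demand has one distribution for all types and costs are bounded away from one, any continuous positive density on $(0,\infty)$ qualifies.

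Beliefs are **diffuse** if, for all $i\neq j$ and all measurable $E_k\downarrow\emptyset$ in $T_j$,

$$\sup_{t_i}\beta_i(t_j\in E_k\mid t_i)\to0.$$

This holds for independent types with any distributions, atoms included. It also holds whenever each firm's beliefs are bounded above by one finite measure.

**Theorem 1.** *In the model of Section 3, suppose that one of the following holds.*

*(a) Substitution is one-round and $\rho(A)\le1$.*

*(b) All type sets are finite.*

*(c) The game is regular and beliefs are diffuse.*

*Then the game is dominance solvable and has a unique equilibrium $x^*$. The order of every type is given by the ascending clock:*

$$Q_i^*(t_i)=\lim_{h\to0}s_i\big(x_i^h(t_i)\big).$$

*Suppose instead that*

*(d) substitution is by full search, the game is smooth, and there is a common prior.*

*Then there is a profile $x^*$ in which almost every type plays a best response. It is unique up to null sets, and $x^h\to x^*$ in probability.*

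With finitely many types, no limit is needed.

**Theorem 2.** *Consider any serial rule with $N<\infty$ types in total. Start with every type open and assigned the level $\infty$. In each round, compute the best responses of the open types to the current assignment. Close a type whose best response level is smallest, and assign it that level. After $N$ rounds, and at most $N(N+1)/2$ monotone equations in one unknown, the assignment is the equilibrium.*

Theorem 2 of KŞG corresponds to $N=4$. In their notation, the highest-cost type $2H$ closes first, at its stand-alone level, and $1H$ closes before $1L$. Their three systems correspond to the three possible positions of $2L$. The recursion selects the right system without a case analysis.

### 4.3. Corollaries

For two perfect substitutes, $\rho(A)=1$. Theorem 1(a) gives the following.

**Corollary 1.** *The KŞG duopoly is dominance solvable under every information structure of Section 3.2.*

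With independent costs, the clock becomes an integral equation whose right side at $y$ involves the unknown functions only on $[0,y]$.

**Corollary 2.** *Let the types be costs $C_i\in T_i=(0,1]$, independent of one another and of $D\sim G$. Put $F_i(c)=\Pr(C_i<c)$. Assume (a), or assume that the game is regular. Then exactly one family of decreasing bijections $\gamma_i:\mathbb R_+\to(0,1]$ satisfies*

$$\gamma_i(y)=E\,\overline G\big(\tau_i(y,X_{-i}\wedge y)\big),\qquad \Pr(X_j>z)=F_j(\gamma_j(z)),\tag{5}$$

*where the $X_j$ are independent. The equilibrium orders are $Q_i^*(c)=s_i(\gamma_i^{-1}(c))$.*

### 4.4. Limits of Uniqueness

**Theorem 3.** *In the following statements, demand is independent of the types and has a commonly known distribution $G$.*

*(i) Take linear shares, linear one-round substitution with $\rho(A)>1$, and any continuous strictly increasing $G$. Some countable type space has a continuum of equilibria.*

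*(ii) Take full search, $n\ge3$, equal shares, and any such $G$. Some countable type space has a continuum of equilibria.*

*(iii) Take full search, $n=3$ and equal shares. There are a bounded, everywhere positive demand density and independent, identically distributed costs with countably many values for which the game has two distinct symmetric equilibria.*

Part (i) and Theorem 1(a) give an exact criterion: the linear one-round game has a unique equilibrium on every type space if and only if $\rho(A)\le1$. Part (ii), with exponential demand, shows that the conditions on beliefs cannot be dropped from (c) or (d). Part (iii) shows the same for regularity and smoothness. It also shows that "finite" cannot be replaced by "countable" in (b).

### 4.5. Random Splitting

Now let $(D_1,\dots,D_n)$ be a general random vector in $\mathbb R^n_+$, with effective demands given by (1). Strategies are order quantities. In place of $G_i(\cdot\mid t)$, each type has a conditional law $\mu_i(\cdot\mid t)$ for the demand vector, measurable in $t$. There is no longer a clock, but uniqueness persists.

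**Theorem 4.** *Let $\rho(A)\le1$, and let all the $\mu_i(\cdot\mid t)$ belong to a weakly compact set $\mathcal M$ of probability measures. Assume that:*

1. *all members of $\mathcal M$ have the same support $Z$, which is connected and contains the origin;*
2. *under each $\mu\in\mathcal M$, each $R_i$ is atomless for every vector of rival orders;*
3. *either $Z$ is bounded or costs are bounded away from zero.*

*Then, for arbitrary type spaces and beliefs $\beta_i$, the game is dominance solvable and has a unique equilibrium.*

If the demand law is commonly known and independent of the types, $\mathcal M$ is a singleton and compactness is automatic. Condition 2 holds whenever the laws have joint densities.

## 5. A Special Case: Uniform Demand and Linear Market Shares

Take full search, shares $s_i(d)=\sigma_id$, and independent costs as in Corollary 2. Let $G(d)=d$ on $[0,b]$ for some $b<1$, and continue $G$ beyond $b$ with a continuous positive density. This game is regular. Since $\tau_i(y,x_{-i})\le y$, equation (5) becomes

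$$\gamma_i(y)=1-\sigma_iy-\sum_{j\ne i}\sigma_j\int_0^yF_j(\gamma_j(z))\,dz,\qquad 0\le y\le b.\tag{6}$$

Each $\gamma_i$ is bi-Lipschitz on $[0,b]$, which justifies the changes of variable below.

### 5.1. Identical Firms

Let $\sigma_i=1/n$ and $F_i=F$. The equilibrium is symmetric because it is unique, and $\gamma'=-(1+(n-1)F(\gamma))/n$ almost everywhere on $[0,b]$. Hence, for any cost distribution,

$$Q^*(c)=\int_c^1\frac{dz}{1+(n-1)F(z)}$$

whenever the right side is at most $b/n$.

### 5.2. Two Different Firms

Let $n=2$, and put $\varphi_1=\sigma_2+\sigma_1F_1$, $\varphi_2=\sigma_1+\sigma_2F_2$ and $\Psi_i(c)=\int_c^1\varphi_i$. By (6), $\gamma_1'=-\varphi_2(\gamma_2)$ and $\gamma_2'=-\varphi_1(\gamma_1)$ almost everywhere. The functions $\Psi_1(\gamma_1)$ and $\Psi_2(\gamma_2)$ therefore have the same derivative. Both vanish at zero, so they are equal on $[0,b]$. Every type of firm 1 whose level is at most $b$ thus orders

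$$Q_1^*(c)=\sigma_1\int_c^1\frac{dz}{\varphi_2\big(\Psi_2^{-1}(\Psi_1(z))\big)},$$

and symmetrically for firm 2.

## 6. Concluding Remarks

The recursion found by KŞG reflects the fact that a firm's stockout point ignores rivals with higher levels. For finite type sets, this property is enough to determine the equilibrium. For general type spaces, the answer depends on how customers search. One round of substitution with $\rho(A)\le1$ gives uniqueness for all beliefs, while full search among three or more firms requires conditions on both beliefs and demand.

Two cases are not covered. Repeated substitution under a general choice model need not satisfy (S2), and Theorem 4 does not treat full search with random splits.

## References

Bansal, S., M. Nagarajan. 2022. A Monge sequence-based approach to characterize the competitive newsvendor problem. *Operations Research* **70** 805–814.

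Dijkstra, E. W. 1959. A note on two problems in connexion with graphs. *Numerische Mathematik* **1** 269–271.

Güler, K., E. Körpeoğlu, A. Şen. 2018. Newsvendor competition under asymmetric cost information. *European Journal of Operational Research* **271** 561–576.

Jiang, H., S. Netessine, S. Savin. 2011. Robust newsvendor competition under asymmetric information. *Operations Research* **59** 254–261.

Köck, K., F. R. Pieroth, M. Bichler. 2026. Deep reinforcement learning finds Bayes–Nash equilibrium in competitive newsvendor problems. *International Conference on Machine Learning*, abstract and presentation slides.

Körpeoğlu, E., A. Şen, K. Güler. 2008. Newsboy duopoly with asymmetric information. HP Laboratories report HPL-2008-161.

Lippman, S. A., K. F. McCardle. 1997. The competitive newsboy. *Operations Research* **45** 54–65.

Mahajan, S., G. van Ryzin. 2001. Inventory competition under dynamic consumer choice. *Operations Research* **49** 646–657.

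Milgrom, P., J. Roberts. 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* **58** 1255–1277.

Moulin, H. 1999. Rationing a commodity along fixed paths. *Journal of Economic Theory* **84** 41–72.

Moulin, H., S. Shenker. 1992. Serial cost sharing. *Econometrica* **60** 1009–1037.

Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Operations Research* **51** 329–335.

Parlar, M. 1988. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* **35** 397–409.

Rubinstein, A. 1989. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review* **79** 385–391.

Su, Z., H. Xu. 2025. Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457.

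Ui, T. 2016. Bayesian Nash equilibrium and variational inequalities. *Journal of Mathematical Economics* **63** 139–146.

## Appendix A

### A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By (S1) and dominated convergence, $m_i(\cdot\mid t_i,x)$ is continuous and decreases strictly from one to zero. Profit therefore rises strictly up to the root of $m_i=c_i$ and falls strictly after it. Also,

$$B_i(x)(t_i)\le y\iff m_i(y\mid t_i,x)\le c_i(t_i).$$

This equivalence gives measurability. It gives (iii) because $m_i(y'\mid t_i,x)=m_i(y'\mid t_i,x\wedge y)$ for all $y'\le y$.

Since $m_i$ is nonincreasing in $x$, the map $B$ reverses order. If $x^k\to x$ pointwise, then $m_i(y\mid t_i,x^k)\to m_i(y\mid t_i,x)$ for every $y$. The limit is strictly decreasing in $y$, so the roots converge. □

**Proof of Lemma 2.** Order reversal and induction give $L^k\le L^{k+1}\le U^{k+1}\le U^k$. By Lemma 1(ii), the limits satisfy $U=B(L)$ and $L=B(U)$.

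If rivals play at least $L^k$, every level above $U^k_i(t_i)$ is strictly worse for $t_i$ than $U^k_i(t_i)$. If rivals play at most $U^k$, every level below $L_i^{k+1}(t_i)$ is strictly worse than $L_i^{k+1}(t_i)$. So only levels in $[L,U]$ survive iterated deletion. If $L=U$, this profile is an equilibrium and is the only survivor.

Finally, take any sequence $h_r\to0$, and let $x^-$ and $x^+$ be the pointwise lower and upper limits of $x^{h_r}$. By (4),

$$\sup_{p\ge r}x^{h_p}\le B\Big(\inf_{p\ge r}x^{h_p}\Big)+\sup_{p\ge r}h_p,\qquad \inf_{p\ge r}x^{h_p}\ge B\Big(\sup_{p\ge r}x^{h_p}\Big).$$

Hence $x^+\le B(x^-)$ and $x^-\ge B(x^+)$. Starting from $x^-\ge L^0$, induction gives $L^k\le x^-\le x^+\le U^k$ for all $k$. □

### A.2. Two Auxiliary Claims

**Claim 1.** *Suppose that $\rho(A)\le1$ and $L\ne U$. There are a nonempty set $C$ of firms, each with $L_j\ne U_j$, and weights $v_j>0$ for $j\in C$, such that for every $i\in C$:*

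* *$\sum_{j\in C}a_{ij}v_j\le v_i$;*
* *$L_j=U_j$ whenever $j\notin C$ and $a_{ij}>0$.*

**Proof.** On the set of firms with $L_j\ne U_j$, draw an arc from $j$ to $i$ when $a_{ij}>0$. Let $C$ be a strongly connected component that receives no arc from another component. The corresponding principal submatrix is irreducible or is the $1\times1$ zero matrix, and its spectral radius is at most $\rho(A)$. Take $v$ to be a positive Perron eigenvector. □

We will combine Claim 1 with the following consequence of (1). For a demand vector $(d_j)$ and rival order quantities $q\le q'$,

$$0\le R_i(d;q)-R_i(d;q')\le\sum_{j\ne i}a_{ij}\,(q_j'\wedge d_j-q_j\wedge d_j).\tag{7}$$

**Claim 2.** *In a regular game, let $x,x'\ge\underline y$ and $\underline y\le y\le Y$. Then at each type $t_i$,*

$$|B_i(x)\wedge y-B_i(x')\wedge y|\le\frac K\kappa\sum_{j\ne i}\int|x_j\wedge y-x_j'\wedge y|\,d\beta_i(\cdot\mid t_i).$$

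**Proof.** We may assume that $p=B_i(x)(t_i)$ is less than $q=B_i(x')(t_i)\wedge y$. Omitting $t_i$, we have $m_i(p\mid x)=c_i\le m_i(q\mid x')$. Therefore

$$\kappa(q-p)\le m_i(p\mid x)-m_i(q\mid x)\le m_i(q\mid x')-m_i(q\mid x).$$

Apply the Lipschitz bound to the integrand in (3). □

### A.3. Proof of Theorem 1(a)

By Lemma 2 it suffices to prove $L=U$. Suppose not, and take $C$ and $v$ from Claim 1. Define

$$w(y)=\max_{j\in C}\ \sup_{t_j}\ \frac{s_j(U_j(t_j)\wedge y)-s_j(L_j(t_j)\wedge y)}{v_j}.$$

Each numerator is nondecreasing in $y$, with increments bounded by those of $s_j$. So $w$ is finite, continuous and nondecreasing. It vanishes at zero and is not identically zero.

Fix $i\in C$ and a type $t_i$, and write $l=L_i(t_i)$ and $u=U_i(t_i)$. We have $m_i(u\mid t_i,L)=m_i(l\mid t_i,U)$. Each $\overline G_i$ is strictly decreasing, so there is at least one $t_{-i}$ for which

$$\tau_i(u,L_{-i}(t_{-i}))\le\tau_i(l,U_{-i}(t_{-i}))=:d.$$

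Note that $d\le l$. At market demand $d$, firm $i$'s effective demand equals $s_i(l)$ against $U_{-i}(t_{-i})$ and is at least $s_i(u)$ against $L_{-i}(t_{-i})$. By (7) and Claim 1,

$$s_i(u)-s_i(l)\le\sum_{j\in C}a_{ij}v_j\,w(d)\le v_i\,w(l).\tag{8}$$

Choose a positive value $\omega$ of $w$, and let $y$ be the least point with $w(y)=\omega$. Choose $z\in[0,y)$ so that $s_i(y)-s_i(z)\le\omega v_i/2$ for all $i\in C$. In the supremum defining $w(y)$, a type with $l\le z$ contributes at most $w(z)$, by (8). A type with $l>z$ contributes at most $\omega/2$. Thus

$$\omega\le\max\{w(z),\omega/2\}<\omega,$$

a contradiction. □

### A.4. Proof of Theorem 1(b) and (c)

Suppose that $L\ne U$. Then $y_0=\sup\{y:L\wedge y=U\wedge y\}$ is finite and at least $\underline y$, and $L\wedge y_0=U\wedge y_0$.

Since $L=B(U)$ and $U=B(L)$, Lemma 1(iii) shows that $L_j(t_j)\le y_0$ if and only if $U_j(t_j)\le y_0$. In that case the two levels agree. For $y>y_0$, the difference $U_j\wedge y-L_j\wedge y$ therefore vanishes outside

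$$E_j(y)=\{t_j:\ y_0<L_j(t_j)\le y\}.$$

These sets decrease to the empty set as $y\downarrow y_0$. In case (b) they are empty for $y$ close to $y_0$, which contradicts the definition of $y_0$.

In case (c), take $y_0<y\le Y=y_0+1$. Let $\Delta\le1$ be the supremum of $U\wedge y-L\wedge y$ over firms and types. Claim 2 gives

$$\Delta\le\Delta\cdot\frac K\kappa\,\max_i\sup_{t_i}\sum_{j\ne i}\beta_i\big(t_j\in E_j(y)\mid t_i\big).$$

By diffuseness, the factor multiplying $\Delta$ is below one for $y$ close to $y_0$. Then $\Delta=0$, which is the same contradiction. □

### A.5. Proof of Theorem 1(d)

We identify profiles that agree almost everywhere. The map $B$ respects this identification because there is a common prior. We use the inner product $\langle x,x'\rangle=\sum_iE[x_ix_i']$ and its norm.

Put $B^y(x)=B(x)\wedge y$. By Claim 2 and Jensen's inequality, $B^y$ is Lipschitz in this norm on profiles with values in $[\underline y,y]$. Consider the statement

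> $H(y)$: the map $B^y$ has a unique fixed point $z^y$, and $\|x^h\wedge y-z^y\|\to0$ as $h\to0$.

It holds at $y=\underline y$, where $B^y$ is constant and $x^h\ge\underline y$. Fix $Y>\underline y$. We find $\eta>0$, depending only on $Y$, such that $H(y_0)$ implies $H(y_1)$ whenever $\underline y\le y_0<y_1\le(y_0+\eta)\wedge Y$.

**Step 1: Reduction to a variational inequality.** Write $z=z^{y_0}$, and let

$$\mathcal K=\{x:\ x\wedge y_0=z,\ x\le y_1\}.$$

A profile in $\mathcal K$ equals $z_i$ where $z_i<y_0$, and takes any value in $[y_0,y_1]$ where $z_i=y_0$. So $\mathcal K$ is nonempty, closed and convex. By Lemma 1(iii), $B^{y_1}$ maps $\mathcal K$ into itself. If $x$ is a fixed point of $B^{y_1}$, then $x\wedge y_0$ is a fixed point of $B^{y_0}$, so $x\in\mathcal K$.

Let $\sigma_i=s_i'(y_0)$. For $\hat x,x\in\mathcal K$, define

$$\Phi_i(\hat x,x)(t_i)=\sigma_i\big[c_i(t_i)-m_i(\hat x_i(t_i)\mid t_i,x)\big],\qquad\Phi(x)=\Phi(x,x).$$

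Regularity makes $\Phi$ Lipschitz in both arguments. The first-order condition on $[y_0,y_1]$, applied type by type, gives

$$\hat x=B^{y_1}(x)\iff\langle\Phi(\hat x,x),\xi-\hat x\rangle\ge0\quad\text{for all }\xi\in\mathcal K.\tag{9}$$

**Step 2: Strong monotonicity on a short interval.** Let $x,x'\in\mathcal K$ and fix a type profile $t$. Put

$$\delta_i=x_i-x_i',\qquad e_{ij}=x_i\wedge x_j-x_i'\wedge x_j'.$$

The number $e_{ij}=e_{ji}$ lies between $\delta_i$ and $\delta_j$. Checking these two endpoints gives $(\delta_i+\delta_j)e_{ij}\ge\delta_i\delta_j$. Hence

$$\sum_{i,j}\sigma_i\sigma_j\delta_ie_{ij}\ \ge\ \sum_i\sigma_i^2\delta_i^2+\sum_{i<j}\sigma_i\sigma_j\delta_i\delta_j\ =\ \frac12\sum_i\sigma_i^2\delta_i^2+\frac12\Big(\sum_i\sigma_i\delta_i\Big)^2.\tag{10}$$

Let $d_0=\sum_js_j(z_j(t_j))\in[\underline y,y_0]$. This number is the same for all firms. If $\delta_i\ne0$, then $z_i=y_0$. By (2) and $\sum_js_j(y)=y$, both $\tau_i(x)$ and $\tau_i(x')$ then lie in $[d_0,d_0+y_1-y_0]$. For each $j$, either $z_j<y_0$ and $e_{ij}=0$, or both minima in $e_{ij}$ lie in $[y_0,y_1]$. Writing $g$ for the density of $G$, the mean value theorem gives

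$$\Big|G(\tau_i(x)\mid t)-G(\tau_i(x')\mid t)-g(d_0\mid t)\sum_j\sigma_je_{ij}\Big|\le\epsilon(\eta)\max_j|\delta_j|.$$

By smoothness, $\epsilon(\eta)\to0$ as $\eta\to0$, uniformly in $t$ and $y_0$. The $\sigma_i$ are at most one, and both they and $g(d_0\mid t)$ have positive lower bounds depending only on $Y$.

By (10), there are therefore $\eta,\alpha>0$, depending only on $Y$, such that

$$\sum_i\sigma_i\delta_i\big[G(\tau_i(x)\mid t)-G(\tau_i(x')\mid t)\big]\ge\alpha\sum_i\delta_i^2 .$$

Taking expectations under the common prior yields

$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge\alpha\|x-x'\|^2.\tag{11}$$

**Step 3: The fixed point.** Let $\Pi$ be the projection onto $\mathcal K$. Since $\Phi$ is Lipschitz and satisfies (11), the map $x\mapsto\Pi(x-\lambda\Phi(x))$ is a contraction for small $\lambda>0$. Its fixed points are the $x\in\mathcal K$ with $\langle\Phi(x),\xi-x\rangle\ge0$ for all $\xi\in\mathcal K$. By (9), $B^{y_1}$ has exactly one fixed point $z'=z^{y_1}$.

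For any $x\in\mathcal K$, put $\hat x=B^{y_1}(x)$. Using (11), and (9) at both $\hat x$ and $z'$,

$$\alpha\|\hat x-z'\|^2\le\langle\Phi(\hat x,\hat x)-\Phi(\hat x,x),\hat x-z'\rangle\le\Lambda\|\hat x-x\|\,\|\hat x-z'\|,$$

where $\Lambda$ is a Lipschitz constant of $\Phi$ in its second argument. Hence

$$\|x-z'\|\le(1+\Lambda/\alpha)\,\|x-B^{y_1}(x)\|.\tag{12}$$

**Step 4: The clock.** Let $\tilde x^h=\Pi(x^h\wedge y_1)$. Where $z_i=y_0$, the distance between $\tilde x_i^h$ and $x_i^h\wedge y_1$ is $|x_i^h\wedge y_0-z_i|$. Where $z_i<y_0$, we have $\tilde x_i^h=z_i$, and $H(y_0)$ implies $x_i^h\to z_i$ in probability on this set. By boundedness, $\|\tilde x^h-x^h\wedge y_1\|\to0$.

By (4) and Lemma 1(iii), $|x^h\wedge y_1-B^{y_1}(x^h\wedge y_1)|\le h$. Since $B^{y_1}$ is Lipschitz, $\|\tilde x^h-B^{y_1}(\tilde x^h)\|\to0$. Now (12) gives $\tilde x^h\to z'$, which proves $H(y_1)$.

**Step 5: Conclusion.** As $Y$ was arbitrary, $H(y)$ holds for all $y\ge\underline y$. Uniqueness gives $z^{y'}\wedge y=z^y$ for $y\le y'$. So the $z^k$, for integers $k\ge\underline y$, increase to a profile $x^*\le B(0)$ with

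$$x^*\wedge k=z^k=B(x^*)\wedge k.$$

Thus $x^*=B(x^*)$. Any equilibrium, truncated at $k$, is a fixed point of $B^y$ for $y=k$, so it equals $x^*$ almost everywhere. Finally, $x^h\wedge k\to x^*\wedge k$ in norm for every $k$, and $x^*$ is finite. Hence $x^h\to x^*$ in probability. □

### A.6. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Let $x^*$ be the equilibrium from Theorem 1(b). Assume inductively that the current assignment $z$ agrees with $x^*$ on closed types. Let $y$ be the smallest value of $x^*$ among open types, so that $z\wedge y=x^*\wedge y$.

By Lemma 1(iii), $B(z)\ge y$ on every open type, with equality exactly where $x^*=y$. The type that closes therefore receives its equilibrium level. A round with $k$ open types solves $k$ equations, which gives the count. □

**Proof of Corollary 2.** Theorem 1(a) or (c) applies. By independence, $\gamma_i=m_i(\cdot\mid t_i,x^*)$ does not depend on $t_i$. We have $x_j^*(C_j)>z$ exactly when $C_j<\gamma_j(z)$, so (5) holds. Conversely, if $(\gamma_i)$ solves (5), then $(\gamma_i^{-1})$ is an equilibrium by Lemma 1(i), and so it equals $x^*$. □

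### A.7. Proof of Theorem 3

Throughout, $T_i=\{0,1,2,\dots\}$. In (i) and (ii), type $k$ is certain that every rival has type $k+1$.

**(i)** Write $s_i(d)=\sigma_id$ and $\theta=1/\rho(A)<1$. Choose a nonzero $v\ge0$ with $\theta Av=v$. Set

$$Q_i^\varepsilon(k)=\sigma_i(1+\theta^k)+\varepsilon(-\theta)^kv_i,\qquad d_{ik}=1+\theta^{k+1}+\frac{\theta^k(1-\theta)\sigma_i}{\sigma_i+(A\sigma)_i}.$$

For small $|\varepsilon|$, all orders are positive and $\sigma_jd_{ik}>Q_j^\varepsilon(k+1)$ for all $i,j,k$. Indeed, both the slack and the perturbation are proportional to $\theta^k$. At market demand $d_{ik}$, type $k$ of firm $i$ thus has effective demand

$$\sigma_id_{ik}+\sum_ja_{ij}\big(\sigma_jd_{ik}-Q_j^\varepsilon(k+1)\big)=\sigma_i(1+\theta^k)-\varepsilon(-\theta)^{k+1}(Av)_i=Q_i^\varepsilon(k).$$

With costs $c_i(k)=\overline G(d_{ik})$, every such $Q^\varepsilon$ is an equilibrium.

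**(ii)** With equal shares, (2) reads $\tau_i=\sum_jQ_i\wedge Q_j$. Let $\theta=1/(n-1)<1$, and let every firm use

$$Q^\varepsilon(k)=1+\theta^k+\varepsilon(-\theta)^k.\tag{13}$$

For small $|\varepsilon|$ this is strictly decreasing in $k$. Type $k$ then sells out at

$$Q^\varepsilon(k)+(n-1)Q^\varepsilon(k+1)=n+2\theta^k,$$

whatever the value of $\varepsilon$. Take $c(k)=\overline G(n+2\theta^k)$.

**(iii)** Let types be independent with $\Pr(k)=2^{-k-1}$. Let $Q^\pm$ be the strategies (13) with $\theta=3/4$ and $\varepsilon=\pm1/100$. Both are strictly decreasing in $k$.

Suppose type $k$ faces rivals of types $k'$ and $k''$, and put $p=(k'-k)^+$ and $q=(k''-k)^+$. When all firms use $Q^\pm$, type $k$ sells out at

$$\tau_k^\pm=3+\theta^k\Big[1+\theta^p+\theta^q\pm\frac{(-1)^k}{100}\big(1+(-\theta)^p+(-\theta)^q\big)\Big].$$

Define $f_k(d)=\Pr(\tau_k^+<d)-\Pr(\tau_k^-<d)$, where the probabilities are over the rivals' types. If demand has density $g$, the two marginal revenues of type $k$ differ by $\int f_kg$. We construct $g$ so that all these integrals vanish.

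Let $b_k=3+3.03\,\theta^k$ and $J_k=(b_{k+1},b_k]$. The function $f_k$ vanishes outside $(3,b_k]$. We claim that it takes both signs on subintervals of $J_k$.

In the coordinate $(d-3)/\theta^k$, the interval $J_k$ is $(2.2725,\,3.03]$. A pair $(p,q)$ contributes to $f_k$ only on an interval with center $1+\theta^p+\theta^q$ and half-length at most $0.03$. Up to exchanging $p$ and $q$, the five largest centers are as follows.

| $(p,q)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,1)$ | $(0,3)$ |
|---|---|---|---|---|---|
| Center | $3$ | $2.75$ | $2.5625$ | $2.5$ | $2.421875$ |

The factor $1+(-\theta)^p+(-\theta)^q$ equals $3$ at $(0,0)$ and $-1/2$ at $(1,1)$. The corresponding intervals have half-lengths $0.03$ and $0.005$, so neither meets the interval of any other pair. Both pairs have positive probability, and their contributions have opposite signs. This proves the claim.

For each $M\ge0$, define a function $g_M$ that is zero outside $J_0\cup\dots\cup J_M$ as follows. For $k=M,M-1,\dots,0$ in turn, choose $g_M$ on $J_k$ to be a strictly positive step function such that $\int f_kg_M=0$. This is possible because $f_k$ takes both signs on subintervals of $J_k$. Later choices preserve the equation, since $f_k$ vanishes on $J_0,\dots,J_{k-1}$. For $k>M$ we have $f_kg_M=0$ identically.

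Let $g$ be the probability density on $\mathbb R_+$ proportional to

$$\sum_{M\ge0}2^{-M}\frac{g_M(d)}{\sup g_M}+e^{-d}\,\mathbf 1\{d\notin(3,b_0]\}.$$

It is bounded and everywhere positive, and $\int f_kg=0$ for every $k$. Set

$$c(k)=\Pr(D>\tau_k^+)=\Pr(D>\tau_k^-).$$

These costs are strictly increasing in $k$, because $Q^+$ is strictly decreasing. So the types can be identified with the costs. By Lemma 1(i), both $Q^+$ and $Q^-$ are symmetric equilibria, and they differ at every type. □

### A.8. Proof of Theorem 4

**Step 1: Best responses.** For fixed rival orders, the image of $Z$ under $R_i$ is an interval containing zero. With condition 2, this shows that the survival function of $R_i$ is continuous, starts at one, and is strictly decreasing wherever it is positive. The same holds after averaging over rival types.

Each type thus has a unique best response. Its marginal profit is positive at smaller orders and negative at larger ones. The proofs of Lemma 1(i)–(ii) and of Lemma 2, apart from the clock, apply unchanged.

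We obtain order quantities $L\le U$ with $U=B(L)$ and $L=B(U)$, and must show that $L=U$. These quantities are bounded, by condition 3, the tightness of $\mathcal M$, and the inequality $R_i\le D_i+\sum_ja_{ij}D_j$.

The function $S_i(q,Q_{-i},\mu)=\mu\{R_i(\cdot\,;Q_{-i})>q\}$ is jointly continuous. Indeed, $R_i$ is continuous in demand and uniformly Lipschitz in $Q_{-i}$. Its law therefore depends weakly continuously on $(Q_{-i},\mu)$, and this law is atomless.

**Step 2: The largest gap.** Suppose that $L\ne U$, and take $C$ and $v$ from Claim 1. Let $\Gamma_j\subset\mathbb R^2$ be the closure of $\{(L_j(t_j),U_j(t_j)):t_j\in T_j\}$, a compact set. Define

$$\omega=\max_{j\in C}\ \max_{(l,u)\in\Gamma_j}\frac{u-l}{v_j}>0.$$

Let $I\subset C$ be the set of firms that attain this maximum. For $j\in I$, let $\lambda_j$ be the least $l$ with $(l,l+\omega v_j)\in\Gamma_j$. Put

$$V=\{d\in\mathbb R^n_+:\ d_j<\lambda_j+\omega v_j/2\ \text{ for all }j\in I\}.$$

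For $j\in I$, the continuous function $\min\{u-l,(\lambda_j+\omega v_j/2-l)^+\}$ is strictly below $\omega v_j$ on $\Gamma_j$. For $j\in C\setminus I$, so is $u-l$. By compactness, there is $\theta\in(0,1)$ such that

$$u\wedge d_j-l\wedge d_j\le\theta\omega v_j\qquad\text{for all }j\in C,\ (l,u)\in\Gamma_j,\ d\in V.$$

By (7) and Claim 1, for $i\in C$ and any vectors $l,u$ with $(l_j,u_j)\in\Gamma_j$ for all $j\ne i$,

$$R_i(d;l)-R_i(d;u)\le\begin{cases}\omega v_i&\text{for all }d,\\ \theta\omega v_i&\text{for }d\in V.\end{cases}\tag{14}$$

**Step 3: A region that misses the support.** Fix $i\in I$. Choose types $t_i^k$ with $(L_i(t_i^k),U_i(t_i^k))\to(\lambda_i,\lambda_i+\omega v_i)$. The two first-order conditions of $t_i^k$ show that

$$S_i\big(L_i(t_i^k),U_{-i}(t_{-i}),\mu_i\big)-S_i\big(U_i(t_i^k),L_{-i}(t_{-i}),\mu_i\big)$$

has mean zero under $\beta_i(\cdot\mid t_i^k)$, where $\mu_i=\mu_i(\cdot\mid t_i^k,t_{-i})$. It is therefore nonpositive at some $t_{-i}^k$. Passing to a subsequence, we obtain vectors $l^i,u^i$ with $(l_j^i,u_j^i)\in\Gamma_j$ and a law $\mu^i\in\mathcal M$ such that

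$$\mu^i\{R_i(\cdot\,;u^i)>\lambda_i\}\le\mu^i\{R_i(\cdot\,;l^i)>\lambda_i+\omega v_i\}.$$

By (14), the event on the right is contained in the event on the left, so their difference is null. Again by (14), this difference contains

$$W_i=\{d\in V:\ \lambda_i<R_i(d;u^i)<\lambda_i+(1-\theta)\omega v_i\}.$$

The set $W_i$ is open in $\mathbb R_+^n$ and is $\mu^i$-null. Hence it does not meet $Z$.

**Step 4: Connectedness.** Let

$$O=\{d\in Z:\ R_i(d;u^i)\le\lambda_i\ \text{ for all }i\in I\}.$$

This set is closed and contains the origin. It lies in $V$ because $R_i\ge d_i$. By Step 3,

$$O=\{d\in Z\cap V:\ R_i(d;u^i)<\lambda_i+(1-\theta)\omega v_i\ \text{ for all }i\in I\},$$

so it is also open in $Z$. Since $Z$ is connected, $Z=O\subset V$.

The second bound in (14) now holds almost surely under the belief of every type of every firm $i\in C$. Comparing quantiles gives $U_i\le L_i+\theta\omega v_i$ for all these types. This contradicts the definition of $\omega$. □
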